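# Normal–Wishart Approximation of a Multioutput Neural Network Posterior: A Hellinger Affinity Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short proof is given of the $L_1$ convergence of the Rossi–Vila approximation to the conjugate posterior of a multi-output neural network. The precision matrix is integrated exactly out of the Hellinger affinity of the two densities, and dominated convergence does the rest. The theorem is false as originally printed, as two examples show, so a corrected statement is proved. For twice continuously differentiable networks, almost sure convergence is obtained under a necessary and sufficient condition, which every correct model satisfies. For correct models of class $C^1$, convergence holds in probability, and almost surely if the derivative is Hölder continuous. The original results on predictive densities are recovered without these restrictions.**

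***Index Terms*— Feedforward neural network, conjugate prior, Bernstein–von Mises theorem, Hellinger affinity, misspecified model.**

## I. Introduction

Comparing neural networks by their predictive densities requires a tractable substitute for the parameter posterior. Rossi and Vila [1], extending the single-output method of [2], proposed the product of a normal density for the weights and a Wishart density for the noise precision. Their main result [1, Theorem 1] asserts that the $L_1$ error tends to zero almost surely for a model function of class $C^1$, whether or not the model is correct.

Their argument has four parts: a variance calculation showing that the approximation concentrates, an external posterior consistency theorem, a localized Kullback–Leibler expansion, and a comparison of normalizing constants by contradiction. The expansion [1, (43)] treats the product of a residual with the linearization error of the network as $o(\|\theta-\hat\theta_n\|^2)$, which it need not be. The statement itself fails, both for incorrect smooth models and for correct $C^1$ models (Section V), and so cannot be proved verbatim.

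General Bernstein–von Mises theorems offer another route. That of Kleijn and van der Vaart [3] allows misspecification and gives convergence in probability. The recent one of Brunel [4] replaces smoothness by log-concavity, which networks generally lack. The closest short argument is Miller's [5, Theorems 4 and 5], which fixes the data sequence, rescales the parameter and uses dominated convergence. It requires a cubic bound on a Taylor remainder and a separation condition. In the present problem these would have to be verified jointly in the weights and the unbounded precision matrix, and a normal limit would also be needed for the Wishart factor.

The proof below keeps that pathwise rescaling but compares the two densities directly. Their geometric mean is again a Wishart kernel, so their Hellinger affinity reduces to integrals over the weights alone. This single identity removes the need for a concentration lemma, a posterior consistency theorem, any Wishart asymptotics and a separate study of normalizing constants. For $C^2$ networks, including all sigmoid and tanh networks, the only probabilistic tool is the uniform law of large numbers.

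Several other ingredients are borrowed. Integrating out the precision to obtain a determinant is due to Box and Draper [6]. The gap between Hessian and information matrices in incorrect models is classical [7]. The $C^1$ case uses Pollard's form of remainder and his way of locating a minimizer [8]. It also bounds a random field by a Sobolev inequality, as is usual in quasi-likelihood analysis [9].

Section II fixes the framework. Sections III and IV state the results for the posterior and predictive densities, and Section V gives the counterexamples. Appendix I lists the standard facts used and Appendix II contains the proofs.

## II. Multi-output neural regression framework

The data $Z_n=(x_i,y_i)_{i\le n}$ are i.i.d., with $y_i\in\mathbb R^d$ and $\mathrm E\|y_i\|^2<\infty$. They are fitted by the model

$$y_i=f(x_i,\theta)+\varepsilon_i,\qquad \varepsilon_i\sim N_d(0,\Lambda^{-1})\ \text{independent of }x_i. \tag{1}$$

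Here $\theta$ lies in a compact set $\Theta\subset\mathbb R^q$ and $\Lambda$ in the cone $\mathcal S$ of positive definite $d\times d$ matrices. The model is *correct* if the data obey (1) for some $(\theta,\Lambda)$.

Notations:

- $|B|$ is the determinant of $B$, and $\|v\|_B^2=v'Bv$.
- $\dot f_{x,\theta}$ is the Jacobian of $f$ in $\theta$, and $\partial_j=\partial/\partial\theta_j$.
- $S_n(\theta)=\frac1n\sum_i(y_i-f(x_i,\theta))(y_i-f(x_i,\theta))'$ and $S(\theta)=\mathrm E\,S_n(\theta)$.
- $\ell_n=\log|S_n|$ and $\ell=\log|S|$.
- $\hat\theta_n$ is a measurable minimizer of $\ell_n$, and $\hat\Lambda_n=S_n(\hat\theta_n)^{-1}$. These are the maximum likelihood estimates.
- $J_n=\frac1n\sum_i\dot f'_{x_i,\hat\theta_n}\hat\Lambda_n\dot f_{x_i,\hat\theta_n}$ and $\alpha=n+(d+1)/2$.

The following assumptions $\mathcal H$ hold throughout.

- $H_0$: $S$ is positive definite on $\Theta$, and $\ell$ has a unique minimizer $\theta_*$, interior to $\Theta$. With $\Lambda_*=S(\theta_*)^{-1}$, the matrix $J=\mathrm E[\dot f'_{x,\theta_*}\Lambda_*\dot f_{x,\theta_*}]$ is positive definite.
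- $H_1$: the inputs lie in a compact set $\mathcal X\subset\mathbb R^l$.
- $H_2$: $f$ is of class $C^1$ on a neighbourhood of $\mathcal X\times\Theta$.

$H_1$ and $H_2$ are the listed hypotheses of [1], and $H_0$ spells out its standing conventions. Section IV-C of that paper works with a single Kullback–Leibler optimum $(\theta_*,\Lambda_*)$, equivalent optima being discussed separately. Its equation (46) uses the likelihood equations at an interior point. The proof of its Lemma 1 takes $J>0$ to express that $f$ depends on all its parameters.

In a correct model, $(\theta_*,\Lambda_*)$ is the true parameter.

## III. Parameter posterior density: an $L_1$-convergent approximation

### A. The two densities

The posterior and its approximation [1, (19), (20)] are

$$p(\theta,\Lambda|Z_n)\propto \mathbf 1_\Theta(\theta)\,|\Lambda|^n e^{-n\,\mathrm{tr}[\Lambda S_n(\theta)]}, \tag{2}$$

$$\begin{aligned}\hat p(\theta,\Lambda|Z_n)&=\mathcal N_q\big(\theta\,|\,\hat\theta_n,(2nJ_n)^{-1}\big)\,\mathcal Wi_d\big(\Lambda\,|\,\alpha,nS_n(\hat\theta_n)\big)\\ &\propto e^{-n\|\theta-\hat\theta_n\|^2_{J_n}}\,|\Lambda|^n e^{-n\,\mathrm{tr}[\Lambda S_n(\hat\theta_n)]}.\end{aligned} \tag{3}$$

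Almost surely, both are well defined for large $n$ (Appendix I). Put

$$D_n=\int_{\mathbb R^q\times\mathcal S}|\hat p-p|\,\mathrm d\theta\,\mathrm d\Lambda .$$

Integrating over $\Theta\times\mathcal S$ only, as in [1], lowers $D_n$ by the normal mass outside $\Theta$, which tends to zero.

### B. Convergence

The main step is deterministic.

**Lemma 1:** *Fix a data sequence outside the null set of Appendix I, and let $n\to\infty$ along any subsequence. Suppose that, for a symmetric matrix $G$,*

$$n\big[\ell_n(\hat\theta_n+h/\sqrt n)-\ell_n(\hat\theta_n)\big]=h'Gh+o(1+\|h\|^2) \tag{4}$$

*as $n\to\infty$ and $h/\sqrt n\to0$ jointly. Then $D_n\to0$ if and only if $G=J$ and $\partial_jS(\theta_*)=0$ for all $j$.*

Write $\varepsilon=y-f(x,\theta_*)$, and consider the condition

$$\mathrm E\big[\varepsilon(\partial_jf)'+(\partial_jf)\varepsilon'\big]=0,\qquad \mathrm E\big[\varepsilon'\Lambda_*\,\partial_j\partial_kf\big]=0\qquad(1\le j,k\le q), \tag{5}$$

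with derivatives taken at $(x,\theta_*)$. It holds whenever $\mathrm E[\varepsilon|x]=0$, and so in every correct $C^2$ model. Let also

$$\omega(t)=\sup\{\|\dot f_{x,\theta}-\dot f_{x,\theta_*}\|:\ x\in\mathcal X,\ \|\theta-\theta_*\|\le t\}.$$

**Theorem 1:** *Assume $\mathcal H$.*

*(i) Let $f$ be of class $C^2$, the model being correct or not. If (5) holds, then $D_n\to0$ a.s. Otherwise $\liminf D_n>0$ a.s.*

*(ii) Let the model be correct, with $f$ only of class $C^1$. Then $D_n\to0$ in probability. If $\omega(t)=O(t^\gamma)$ as $t\to0$ for some $\gamma>0$, then $D_n\to0$ a.s.*

Among $C^2$ models satisfying $\mathcal H$, part (i) proves the assertion of [1] in every case where it is true. Part (ii) keeps the original smoothness assumption. Section V-B shows that its last sentence becomes false without a condition on $\omega$.

## IV. Posterior predictive densities

Fix $x\in\mathcal X$, and let $\tilde p(\theta,\Lambda|Z_n)$ be any density with $\int|\tilde p-p|\to0$ a.s. The predictive density and its two approximations in [1] are

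$$\begin{aligned}p(y|x,Z_n)&=\int\mathcal N_d(y|f(x,\theta),\Lambda^{-1})\,p(\theta,\Lambda|Z_n)\,\mathrm d\theta\,\mathrm d\Lambda,\\ \hat p(y|x,Z_n)&=\int\mathcal N_d(y|f(x,\hat\theta_n),\Lambda^{-1})\,\tilde p(\theta,\Lambda|Z_n)\,\mathrm d\theta\,\mathrm d\Lambda,\\ \hat p_n(y|x,Z_n)&=\mathrm{St}_d\big(y\,|\,f(x,\hat\theta_n),\tfrac{n+1}n\hat\Lambda_n,2n+2\big).\end{aligned}$$

The Student parameters are location, precision and degrees of freedom.

**Theorem 2:** *Under $\mathcal H$ alone, the $L_1$ distances of $\hat p(\cdot|x,Z_n)$ and of $\hat p_n(\cdot|x,Z_n)$ from $p(\cdot|x,Z_n)$ tend to zero a.s.*

These are Theorem 2 and Corollary 1 of [1]. The corollary was deduced there from $D_n\to0$, which the present proof does not use.

## V. Case studies

Both examples have $d=q=1$ and satisfy $\mathcal H$.

### A. An incorrect one-neuron model

Let $f(x,\theta)=\tanh(\theta+x)$ and $\Theta=[-\frac14,\frac14]$. Let $x=\pm\frac14$ with equal probabilities, and let $y\sim N(0,1)$ be independent of $x$. With $T=\tanh(\theta+x)$, the function $S(\theta)=1+\mathrm E\,T^2$ is even. Since $|T|\le\frac12$,

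$$S''(\theta)=2\,\mathrm E[(1-T^2)(1-3T^2)]>0 .$$

Thus $H_0$ holds with $\theta_*=0$. At this point $\mathrm E[\varepsilon\,\partial^2f]=2\,\mathrm E[T^2(1-T^2)]>0$, so (5) fails. By Theorem 1(i), $\liminf D_n>0$ a.s.

### B. A correct model of class $C^1$

The function $w(t)=(\log\log(3+1/t))^{-1/4}$ is increasing for $t>0$, and both $w(t)$ and $tw'(t)$ tend to zero with $t$. Hence $g(\theta)=|\theta|\,w(|\theta|)$ is $C^1$, with $g(0)=g'(0)=0$. Take

$$f(x,\theta)=(1-x)\theta+x\,g(\theta),\qquad\Theta=[-1,1],$$

with $x$ uniform on $\{0,1\}$ and $y\sim N(0,1)$ independent of $x$. The model is correct, with $\theta_*=0$ and $J=\frac12$. Nevertheless $\limsup D_n=2$ a.s.

To see this, put $U_n=\sum_i(1-x_i)y_i$ and $W_n=\sum_ix_iy_i$. By the law of the iterated logarithm, $W_n\le-\frac12\sqrt{n\log\log n}$ for infinitely many $n$. Conditionally on $(x_i,x_iy_i)_{i\ge1}$, these indices are fixed and $U_n^2/n$ has mean at most 1. By Fatou's lemma, they a.s. contain a subsequence on which $U_n=O(\sqrt n)$. Restrict $n$ to it and fix $\delta>0$.

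Expanding the squares and using $0\le g(\theta/2)\le g(\theta)/2$ gives

$$n[S_n(\theta)-S_n(\theta/2)]\ge|\theta|\big(|W_n|\,w(|\theta|)-|U_n|\big).$$

The right side tends to infinity uniformly on $\delta/\sqrt n\le|\theta|\le1$, because $w(\delta/\sqrt n)\sim(\log\log n)^{-1/4}$.

The posterior marginal of $\theta$ is $\pi_n\propto S_n^{-(n+1)}$, and $S_n$ is uniformly bounded. So $\pi_n(\theta)/\pi_n(\theta/2)\to0$ uniformly on that set. Since $\int\pi_n(\theta/2)\,\mathrm d\theta\le2$, the posterior mass of $\{|\theta|<\delta/\sqrt n\}$ tends to 1. The normal factor of (3) has variance asymptotic to $1/n$, so it eventually gives this interval mass at most $\delta$. As $\delta$ is arbitrary, $D_n\to2$ along the subsequence.

## VI. Conclusion

Once the precision is integrated out of the affinity, the normal–Wishart approximation depends only on a quadratic expansion of the log-determinant criterion. For $C^2$ networks this expansion is Taylor's formula, and it also identifies exactly when the approximation converges. Below $C^2$, only correct models have been treated, and the weakest modulus $\omega$ ensuring almost sure convergence has not been determined. The Student predictive approximation used for network selection is valid under $\mathcal H$ in all cases.

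## Appendix I: Preliminaries

**Proposition 1** (uniform strong law [10, Theorem 2]): *Let the $z_i$ be i.i.d. Let $\phi(z,\theta)$ be measurable in $z$ and continuous in $\theta$ on a compact set $\Theta$, with $\mathrm E\sup_\theta|\phi(z_1,\theta)|<\infty$. Then a.s. $\frac1n\sum_i\phi(z_i,\cdot)$ converges uniformly to the continuous function $\mathrm E\,\phi(z_1,\cdot)$.*

Apply this to the entries of $S_n$, to their first derivatives, and to products of two entries of $\dot f$. Outside one null set, $S_n\to S$, $\partial_jS_n\to\partial_jS$ and $\ell_n\to\ell$, uniformly on $\Theta$. By $H_0$ it follows that

$$\hat\theta_n\to\theta_*,\qquad\hat\Lambda_n\to\Lambda_*,\qquad J_n\to J. \tag{6}$$

**Proposition 2** (Morrey's inequality [11, §5.6.2], used only for Theorem 1(ii)): *For $\nu>q$ and $v\in C^1(\mathbb R^q)$,*

$$\sup|v|^\nu\le C_{\nu,q}\int_{\mathbb R^q}\big(|v|^\nu+\|\nabla v\|^\nu\big).$$

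Two elementary formulas are also needed. For $B\in\mathcal S$, the substitution $\Lambda\mapsto B^{-1/2}\Lambda B^{-1/2}$ in the Wishart integral gives

$$\int_{\mathcal S}|\Lambda|^ne^{-n\,\mathrm{tr}[\Lambda B]}\,\mathrm d\Lambda=c_{n,d}\,|B|^{-\alpha}. \tag{7}$$

The Hellinger affinity $\rho_n=\int\sqrt{p\hat p}$ satisfies

$$2(1-\rho_n)\le D_n\le2\sqrt{1-\rho_n^2}. \tag{8}$$

Indeed $|p-\hat p|=|\sqrt p-\sqrt{\hat p}|\,(\sqrt p+\sqrt{\hat p})$. This is at least $(\sqrt p-\sqrt{\hat p})^2$, and the Cauchy–Schwarz inequality gives the upper bound.

## Appendix II: Proofs

### A. Proof of Lemma 1

*The affinity.* For $\theta=\hat\theta_n+h/\sqrt n\in\Theta$, put

$$\Delta=\hat\Lambda_n^{1/2}S_n(\theta)\hat\Lambda_n^{1/2}-I,\qquad a_n(h)=|I+\Delta|^{-\alpha},\qquad b_n(h)=|I+\tfrac12\Delta|^{-\alpha}.$$

Set $a_n=b_n=0$ if $\theta\notin\Theta$. As functions of $\Lambda$, the quantities $p$, $\hat p$ and $\sqrt{p\hat p}$ are multiples of the integrand in (7), with $B$ equal to $S_n(\theta)$, $S_n(\hat\theta_n)$ and their average. Therefore

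$$\rho_n=\frac{\int b_n(h)\,e^{-h'J_nh/2}\,\mathrm dh}{\Big(\int a_n(h)\,\mathrm dh\ \int e^{-h'J_nh}\,\mathrm dh\Big)^{1/2}}. \tag{9}$$

*Pointwise limits.* For $\theta\in\Theta$ we have $a_n=e^{-\alpha[\ell_n(\theta)-\ell_n(\hat\theta_n)]}\le1$, and (4) gives $a_n(h)\to e^{-h'Gh}$ for each $h$. By (6) and the uniform convergence of $\partial_jS_n$,

$$\sqrt n\,\Delta\to A(h)=\sum_jh_j\,\Lambda_*^{1/2}\,\partial_jS(\theta_*)\,\Lambda_*^{1/2}.$$

In terms of the eigenvalues $\lambda_k>-1$ of $\Delta$,

$$\frac{b_n^2}{a_n}=\prod_{k=1}^d\Big(1-\frac{\lambda_k^2}{(2+\lambda_k)^2}\Big)^{\alpha}\longrightarrow e^{-\mathrm{tr}[A(h)^2]/4}.$$

The product formula also shows that $b_n\le1$.

*Domination.* Suppose $G=J$. By (4), there is $\delta>0$ such that, for large $n$, $a_n(h)\le e^{1-h'Jh/2}$ whenever $\|h\|\le\delta\sqrt n$. At the remaining points of $\Theta$, $\ell_n(\theta)-\ell_n(\hat\theta_n)$ eventually exceeds a positive constant, by uniform convergence and the uniqueness of $\theta_*$, while $\|h\|^2\le n(\operatorname{diam}\Theta)^2$. Hence $a_n(h)\le e^{1-c\|h\|^2}$ everywhere, for some $c>0$ and all large $n$. Dominated convergence in (9) yields

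$$\rho_n\to\frac{\int e^{-h'Jh-\mathrm{tr}[A(h)^2]/8}\,\mathrm dh}{\int e^{-h'Jh}\,\mathrm dh}.$$

As $A(h)$ is symmetric, this limit is 1 exactly when every $\partial_jS(\theta_*)$ vanishes. By (8), the lemma is proved when $G=J$.

*Necessity of $G=J$.* If $D_n\to0$, the $L_1$ distance between the two marginals of $h$ tends to zero. Along a subsequence, $a_n/\int a_n$ then converges almost everywhere to a positive multiple of $e^{-h'Jh}$. Since $a_n\to e^{-h'Gh}$, this forces $G=J$. ∎

### B. Proof of Theorem 1(i)

Proposition 1 now applies to second derivatives too, so a.s. $\nabla^2\ell_n\to\nabla^2\ell$ uniformly on $\Theta$. For large $n$ the point $\hat\theta_n$ is interior, so $\nabla\ell_n(\hat\theta_n)=0$. Taylor's formula gives (4) with $G=\frac12\nabla^2\ell(\theta_*)$.

The first expectation in (5) is $-\partial_jS(\theta_*)$. When it vanishes for all $j$,

$$G_{jk}=\tfrac12\mathrm{tr}\big[\Lambda_*\,\partial_j\partial_kS(\theta_*)\big]=J_{jk}-\mathrm E\big[\varepsilon'\Lambda_*\,\partial_j\partial_kf\big].$$

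Thus (5) is the condition of Lemma 1. If it holds, $D_n\to0$. If it fails, no subsequence of $D_n$ tends to zero. ∎

### C. Proof of Theorem 1(ii)

In a correct model $\partial_jS(\theta_*)=0$, so it suffices to obtain (4) with $G=J$. After multiplying $f$ by a smooth cutoff in $\theta$ equal to 1 near $\Theta$, we may assume that $f$ is $C^1$ for all $\theta\in\mathbb R^q$ and that $\omega$ is bounded. By $H_1$ and $H_2$, $\omega(t)\to0$ as $t\to0$.

Put $u=\sqrt n(\theta-\theta_*)$ and $F_i=\dot f_{x_i,\theta_*}$, and write

$$\sqrt n\,[f(x_i,\theta)-f(x_i,\theta_*)]=F_iu+r_i(u).$$

Then $\|\nabla r_i(u)\|\le\omega(\|u\|/\sqrt n)$ and $\|r_i(u)\|\le\|u\|\,\omega(\|u\|/\sqrt n)$. Define

$$\xi_n(u)=\frac1{\sqrt n}\sum_i\varepsilon_i(F_iu)',\qquad v_n(u)=\frac{\sum_i\varepsilon_i\,r_i(u)'}{\sqrt n\,(1+\|u\|^2)},$$

$$k_n=1+\sup_{\|u\|=1}\|\xi_n(u)\|,\qquad\eta_n=\sup_u\|v_n(u)\|,\qquad e_n(s)=s^2\Big(\eta_n+\omega\big(\tfrac s{\sqrt n}\big)+\tfrac{s^2}n\Big).$$

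*The random remainder.* Given the inputs, the entries of $v_n(u)$ and $\nabla v_n(u)$ are centred Gaussian, with standard deviations at most a constant times $\omega(\|u\|/\sqrt n)/(1+\|u\|)$. For $\nu>q$, Proposition 2 and dominated convergence give

$$\mathrm E\,\eta_n^\nu\le C_\nu\int_{\mathbb R^q}\frac{\omega(\|u\|/\sqrt n)^\nu}{(1+\|u\|)^\nu}\,\mathrm du\longrightarrow0. \tag{10}$$

The coefficients of $\xi_n$ are conditionally centred Gaussian with bounded variances, so every moment of $k_n$ is bounded. Hence, for each constant $K>0$,

$$e_n(Kk_n)\to0 \tag{11}$$

in probability.

In the Hölder case we may take $\gamma\le\frac12$ and $\omega(t)\le Ct^\gamma$ for all $t$. For $\nu>2q$, the bound (10) is then $O(n^{-\nu\gamma/2})$, and so is $\mathrm E\,e_n(Kk_n)^\nu$ by the Cauchy–Schwarz inequality. This is summable for large $\nu$, so (11) holds a.s.

By the subsequence criterion for convergence in probability, both assertions follow if (4) holds pathwise along any subsequence satisfying (11), for a suitable nonrandom $K$.

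*The expansion.* Let $\tilde\Lambda_n=S_n(\theta_*)^{-1}$ and $\tilde J_n=\frac1n\sum_iF_i'\tilde\Lambda_nF_i$, which tend to $\Lambda_*$ and $J$. Define $m_n$ by $m_n'\tilde J_nu=\mathrm{tr}[\tilde\Lambda_n\xi_n(u)]$ for all $u$. Eventually $\|m_n\|\le Ck_n$, with $C$ nonrandom. Take $K=2(1+C)$ and assume (11). In particular $\eta_n\to0$ and $k_n/\sqrt n\to0$.

Let $n\to\infty$ and $\theta\to\theta_*$, and put $s=k_n+\|u\|$, so that $s/\sqrt n\to0$. Expanding the squares gives

$$n[S_n(\theta)-S_n(\theta_*)]=\frac1n\sum_i(F_iu)(F_iu)'-\xi_n(u)-\xi_n(u)'+O(e_n(s)),$$

and the right side is $O(s^2)$. Since $\log|I+B|=\mathrm{tr}B+O(\|B\|^2)$ for small $B$,

$$n\ell_n(\theta)=c_n+\|u-m_n\|^2_{\tilde J_n}+O(e_n(s)),$$

where $c_n$ does not depend on $\theta$. Now $s\le\max(Kk_n,\,2\|u-m_n\|)$ and $e_n$ is increasing, so $e_n(s)\le e_n(Kk_n)+e_n(2\|u-m_n\|)$. It follows that

$$n\ell_n(\theta)=c_n+\|u-m_n\|_J^2+o(1+\|u-m_n\|^2). \tag{12}$$

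Let $\hat u_n=\sqrt n(\hat\theta_n-\theta_*)$. The left side of (12) is no larger at $u=\hat u_n$ than at $u=m_n$. Hence $\|\hat u_n-m_n\|_J^2\le o(1+\|\hat u_n-m_n\|^2)$, and so $\hat u_n-m_n\to0$. Subtracting (12) at $\hat u_n$ from (12) at $\hat u_n+h$ gives (4) with $G=J$. ∎

### D. Proof of Theorem 2

By (7), the posterior marginal of $\theta$ is $\pi_n\propto e^{-\alpha\ell_n}$ on $\Theta$. Let $V$ be an open neighbourhood of $\theta_*$. By uniform convergence, there are a ball $V_0\subset\Theta$ around $\theta_*$ and $c>0$ such that eventually $\inf_{\Theta\setminus V}\ell_n\ge c+\sup_{V_0}\ell_n$. Therefore

$$\pi_n(\Theta\setminus V)\le e^{-nc}\,\mathrm{vol}(\Theta)/\mathrm{vol}(V_0)\to0. \tag{13}$$

Given $\theta$, the posterior of $\Lambda$ is $\mathcal Wi_d(\alpha,nS_n(\theta))$. Integrating $\mathcal N_d(y|\mu,\Lambda^{-1})$ against it gives

$$t_n(y|\mu,\theta)=\mathrm{St}_d\big(y\,|\,\mu,\tfrac{n+1}nS_n(\theta)^{-1},2n+2\big).$$

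As $n\to\infty$, $\theta\to\theta_*$ and $\mu\to f(x,\theta_*)$, this density tends to $\varphi=\mathcal N_d(\cdot|f(x,\theta_*),\Lambda_*^{-1})$ pointwise, hence in $L_1$ by Scheffé's lemma. Since $L_1$ distances between densities are at most 2, (6) and (13) show that

$$\int t_n(\cdot|f(x,\theta),\theta)\,\pi_n(\theta)\,\mathrm d\theta,\qquad\int t_n(\cdot|f(x,\hat\theta_n),\theta)\,\pi_n(\theta)\,\mathrm d\theta,\qquad t_n(\cdot|f(x,\hat\theta_n),\hat\theta_n)$$

all tend to $\varphi$ in $L_1$. The first is $p(\cdot|x,Z_n)$. The second is within $\int|\tilde p-p|$ of $\hat p(\cdot|x,Z_n)$, by Fubini's theorem. The third is $\hat p_n(\cdot|x,Z_n)$. ∎
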